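\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\refstepcounter{remark}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcounter{example}
\newenvironment{ex*}[1]{\refstepcounter{example}\smallbreak\noindent
  {\bf Example \theexample. #1}}{\hfill$\Box$\smallbreak}
\DeclareMathOperator{\diag}{diag}

\title{Distributed Synthesis of Dynamic Controllers\\
for Networks with Energy-Bounded Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An interaction between subsystems is called energy-bounded if it is only
known to deliver no more energy than it has received, up to a constant.
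This paper treats worst-case $\ell_2$-gain synthesis by dynamic output
feedback for discrete-time networks with such interactions. For
time-invariant subsystems given by arbitrary continuous maps, decentralized
controllers are shown to match every causal controller, with a certificate
of one weight per interaction. The search for the weights is generally
non-convex, and it is solved globally in two cases. The first requires that
an index of the interconnection pattern is at most one, as happens on any
graph when each subsystem receives one lumped interaction. For a fixed
stability margin, of which at most half is lost, synthesis then reduces to a
number of local $H_\infty$ problems that is linear in the size of the
network. The second requires stabilizable and detectable linear subsystems,
with no path from a controlled subsystem having several output ports to one
having several input ports. The optimal gain is then the value of a
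semi-definite program with local constraints. The first result is sharp:
synthesis is NP-hard under every index bound greater than one, and under
every restriction on the numbers of incoming and outgoing interactions that
the result does not cover.
\end{abstract}

\section{Introduction}
For a single linear plant, $H_\infty$-optimal output feedback can be found by
convex optimization. For a network with one controller per subsystem, the
designer usually has to settle for a sufficient condition or a local search.
Positive systems are an exception. Rantzer \cite{Rantzer12} showed that
static gains in transportation networks and vehicle formations can be
optimized by linear programming, and that the result can be checked node by
node. That paper ends by asking for scalable methods that optimize
\emph{dynamic} controllers.

We answer this question for discrete-time networks in which the interactions
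are known only through bounds on their energy. The subsystems need not be
positive. The nonnegative quantities are instead the signal energies, and the
linear Lyapunov function of a positive system becomes a list of weights, one
for each interaction. There are four main results:
\begin{enumerate}
\item For continuous time-invariant subsystems, linear or not, nothing is
  lost by choosing weights and then designing each controller locally. A
  centralized, time-varying controller achieves neither a better gain nor a
  better stability margin.
\item If a certain index of the interconnection pattern is at most one, the
  weights can be found by solving $O(N+m/\epsilon^2)$ local problems. Here
  $N$ counts subsystems, $m$ counts connections and $\epsilon$ is the margin,
  of which at most half is lost. The search is global, although the set of
  feasible weights can be disconnected.
\item For stabilizable and detectable linear subsystems, a second condition
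  on the pattern makes the joint search for weights and controllers an exact
  semi-definite program. Each controller has the order of its own subsystem.
\item Synthesis is NP-hard under any index bound above one. When networks are
  classified by how many interactions a subsystem may receive and send, each
  class is either covered by the second result or NP-hard.
\end{enumerate}
Optimality always refers to the worst case over the interactions. If these
are known exactly, a controller may be able to do better. We show, however,
that for scalar interactions this never happens within the positively
dominated designs of \cite{Rantzer12}.

Weighted sums of local dissipation inequalities have been used for
large-scale systems since the 1970s \cite{Moylan78}. For analysis of linear
systems with structured time-varying uncertainty, constant weights are exact
\cite{Megretski93,Shamma94}. Savkin and Petersen \cite{Savkin95} extended the
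argument to time-invariant nonlinear closed loops, and concluded that
nonlinear controllers do not help to stabilize uncertain linear plants.
Decentralized versions for linear subsystems appear in
\cite{Ugrinovskii00,Li07}. These are the closest precedents of our first
result. For output feedback they leave a non-convex search, stated in
\cite{Li07} with rank constraints. The search is convex under full
information \cite{Packard91}, while general global methods take time
exponential in the number of weights \cite{Yamada98}.

Other approaches to convex distributed synthesis use quadratic invariance
\cite{Rotkowitz06}, controllers that communicate along the links of the plant
\cite{Langbort04}, or sufficient conditions \cite{Scorletti01}. For positive
systems, static parameters can be optimized by semi-definite \cite{Tanaka11},
linear \cite{Briat13} and geometric \cite{Ogura20} programming. Monotone
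iteration over local bounds has been used for invariant sets \cite{Chen19}.
Our index, with the combination of propagation and 2-satisfiability that
exploits it, is borrowed from work on Boolean formulas
\cite{Boros90,Boros94}.

Notation is collected in Section~\ref{sec:not}. Section~\ref{sec:local}
states the problem and reduces it to a search for weights, and
Section~\ref{sec:lin} treats the local problem for a linear subsystem. The two
synthesis methods follow in Sections~\ref{sec:iter} and~\ref{sec:sdp}, and
the hardness results in Section~\ref{sec:hard}. Section~\ref{sec:pos} returns
to positively dominated systems.

\section{Notation}
\label{sec:not}
Signals are real vector sequences on $t=0,1,\ldots$, and
$\|w\|_T^2=\sum_{t=0}^{T-1}|w(t)|^2$, where $|\cdot|$ is the Euclidean norm.
A \emph{controller} is any map from sequences $y$ to sequences $u$ such that
$u(t)$ is determined by $y(0),\ldots,y(t)$. It may be nonlinear,
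discontinuous and time-varying. We write $X\succ0$ for positive definiteness
and $\|\mathbf{T}\|_\infty$ for the $H_\infty$ norm of a stable transfer
matrix. A matrix with spectral radius below one is called \emph{Schur}.
Superscripts refer to subsystems and numerical subscripts to interactions.

\section{Decentralized Control and Local Certificates}
\label{sec:local}
Consider subsystems $i=1,\ldots,N$ of the form
\begin{align}
\begin{aligned}
  x^i(t+1)&=a^i(x^i(t),v^i(t),u^i(t))+f^i_x(t),\qquad x^i(0)=0\\
  z^i(t)&=c^i(x^i(t),v^i(t),u^i(t))+f^i_z(t)\\
  y^i(t)&=h^i(x^i(t),v^i(t))+f^i_y(t)
\end{aligned}
\label{eqn:plant}
\end{align}
where $a^i,c^i,h^i$ are continuous maps between Euclidean spaces. The control
is $u^i$, the measurement is $y^i$, and $f^i=(f^i_x,f^i_z,f^i_y)$ is a
perturbation used to define internal stability. A subsystem with empty $u^i$
is called \emph{uncontrolled}.

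The entries of $v=(v^1,\ldots,v^N)$ are partitioned in a second way into
groups $v_0,\ldots,v_K$, and the entries of $z$ into $z_0,\ldots,z_K$. The
parts that belong to subsystem $i$ are written $v^i_k$ and $z^i_k$. The
nonempty ones are its input and output \emph{ports}. The group $v_0$ is the
disturbance and $z_0$ is the performance output. Both may be empty. For
$k\ge1$, the groups $z_k$ and $v_k$ are nonempty and form the two ends of an
interaction, called \emph{channel} $k$. All that is known about it is that,
for some finite $\beta_k$,
\begin{align}
  \|v_k\|_T^2\le\|z_k\|_T^2+\beta_k\qquad\text{for all }T.
\label{eqn:channel}
\end{align}
Subsystem $i$ \emph{reads} the set $I^i$ of channels $k\ge1$ with $v^i_k$
nonempty. It \emph{writes} the set $O^i$ of channels $k\ge1$ with $z^i_k$
nonempty.

A controller from the whole of $y$ to the whole of $u$ has \emph{margin}
$\epsilon\in(0,1]$ if
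\begin{align}
  \sigma_0(T)=\|z_0\|_T^2-\|v_0\|_T^2+\epsilon\|(x,u,v)\|_T^2
  -\epsilon^{-1}\|f\|_T^2
\label{eqn:margin}
\end{align}
is bounded above along every closed loop trajectory that satisfies
(\ref{eqn:channel}). The bound may depend on the trajectory. This is a weak
way to ask for internal stability and a gain below one from $v_0$ to $z_0$.
Another gain level $\gamma$ is obtained by replacing $z_0$ with $z_0/\gamma$.

Let $d_1,\ldots,d_K>0$ be weights and put $d_0=1$. The \emph{local problem}
$\mathcal{P}^i(d,\epsilon)$ is to find a controller from $y^i$ to $u^i$ such
that
\begin{align}
  \sum_{k=0}^Kd_k\left(\|z^i_k\|_T^2-\|v^i_k\|_T^2\right)
  +\epsilon\|(x^i,u^i,v^i)\|_T^2-\epsilon^{-1}\|f^i\|_T^2\le0
\label{eqn:local}
\end{align}
for all $v^i$, $f^i$ and $T$. This is an ordinary $H_\infty$ problem for one
subsystem.

\begin{thm}
For subsystems (\ref{eqn:plant}) and $\epsilon\in(0,1]$, the following
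statements are equivalent:
\begin{description}
\item[(\theprp.1)] Some controller has margin $\epsilon$.
\item[(\theprp.2)] There exists $d\in[\epsilon,1/\epsilon]^K$ such that
  $\mathcal{P}^i(d,\epsilon)$ is solvable for every $i$.
\end{description}
Moreover, any solutions of these local problems form a decentralized
controller with $\sigma_0(T)\le\sum_{k\ge1}d_k\beta_k$ for all $T$, whenever
(\ref{eqn:channel}) holds.
\label{thm:weights}
\end{thm}

\begin{rmk}
The usual proofs that weights are lossless add up time-shifted closed loop
trajectories. That is not possible when the controller is time-varying. We
let the interactions adapt to the controller instead, following Blackwell's
approachability argument \cite{Blackwell56} with an exponential potential.
For nonlinear subsystems, the theorem asserts only that local controllers
exist. It makes no claim about their regularity or memory.
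\end{rmk}

\begin{pf*}{Proof of Theorem~\ref{thm:weights}.}
Put $\sigma_k(T)=\|z_k\|_T^2-\|v_k\|_T^2$ for $k\ge1$ and
$\sigma=(\sigma_0,\ldots,\sigma_K)$. The left hand sides of
(\ref{eqn:local}) add up to $\sum_{k\ge0}d_k\sigma_k(T)$. This proves the
last claim, and hence that (\ref{thm:weights}.2) implies
(\ref{thm:weights}.1).

Assume (\ref{thm:weights}.1) and regard $\omega=(v,f)$ as a free input. For
any initial state and any controller, we have
$\sigma_k(T)\ge-\epsilon^{-1}\|\omega\|_T^2$, and $\sigma$ is nondecreasing
while $\omega$ is zero. Call a probability vector $p=(p_0,\ldots,p_K)$
\emph{losing} if there is an integer $n\ge1$ with the following property: for
every initial state and every controller, some input with
$\|\omega\|_n^2\le n$ gives $p^T\sigma(n)\ge1/n$.

\emph{Step 1: Some $p$ is not losing.}
Suppose that all are. Given $p$ and its $n$, choose $R$ such that
$p_kR\ge1+n/\epsilon$ whenever $p_k>0$. For the input in the definition, set
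$b_k=\min\{\sigma_k(n),R\}$. Then $-n/\epsilon\le b_k\le R$ and still
$p^Tb\ge1/n$. Hence $q^Tb\ge1/(2n)$ for all $q$ in a neighborhood of $p$ that
depends neither on the initial state nor on the controller. By compactness of
the simplex, there are $\delta,\Gamma>0$ such that for every probability
vector $q$, initial state and controller, some input of finite positive
length $n$ and energy at most $\Gamma$ gives
\begin{align*}
  \sigma(n)\ge b\quad\text{entrywise, for some $b$ with}\quad
  \max_k|b_k|\le\Gamma,\quad q^Tb\ge\delta.
\end{align*}

We apply such inputs in successive rounds to the controller in
(\ref{thm:weights}.1). This is possible because the plant is time-invariant
and the continuation of a controller after a given past is again a
controller. Let $s$ be the sum of the vectors $b$ from the earlier rounds. Put
$\eta=\min\{1/\Gamma,\delta/(2\Gamma^2)\}$ and $\Phi=\sum_ke^{-\eta s_k}$,
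and use $q_k=e^{-\eta s_k}/\Phi$ in the next round. That round multiplies
$\Phi$ by
\begin{align*}
  \sum_kq_ke^{-\eta b_k}\le1-\eta\delta+\eta^2\Gamma^2\le1-\eta\delta/2.
\end{align*}
Thus every $s_k$ tends to $+\infty$. Within a round, $\sigma_k$ falls by at
most $\Gamma/\epsilon$, so $\sigma_k(T)\to+\infty$ for all $k$. The trajectory
therefore satisfies (\ref{eqn:channel}) while $\sigma_0$ is unbounded. This is
a contradiction.

\emph{Step 2: One controller satisfies a weighted inequality.}
Fix $p$ that is not losing. For each $n$ there are an initial state $\xi_n$
and a controller $\kappa_n$ such that
\begin{align}
  p^T\sigma(T)<1/n\qquad\text{whenever }T\le n\text{ and }\|\omega\|_T^2\le n.
\label{eqn:finite}
\end{align}
The case $T<n$ follows from the case $T=n$ by extending the input with zeros.

We have $p_0>0$. Otherwise, take $k$ with $p_k>0$ and let the only input be a
unit vector added to $z_k(0)$ through $f_z$. For one of its two signs,
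$p^T\sigma(1)\ge p_k$, which contradicts (\ref{eqn:finite}) for large $n$.
Put $d=p/p_0$. Zero input gives $p_0\epsilon|\xi_n|^2<1/n$, so $\xi_n\to0$.

For every fixed sequence $y$ and time $t$, the values $\kappa_n(y)(t)$ are
bounded in $n$. To see this, assume it for all earlier times. Start at
$\xi_n$, let $v,f_x,f_z$ be zero, and choose $f_y$ so that the measurement
equals $y$. By continuity, the states and $f_y$ are bounded in $n$ up to time
$t$. For large $n$, (\ref{eqn:finite}) then gives
\begin{align*}
  \epsilon|\kappa_n(y)(t)|^2\le\epsilon^{-1}\|f_y\|_{t+1}^2+1/(np_0),
\end{align*}
which completes the induction.

We can therefore define a controller $\kappa$ by letting $\kappa(y)(t)$ be
the limit of $\kappa_n(y)(t)$ along a fixed free ultrafilter. Consider any
trajectory of $\kappa$ with $x(0)=0$, and let $y$ be its measurement. Run
$\kappa_n$ from $\xi_n$ with the same $v,f_x,f_z$, adjusting $f_y$ so that the
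measurement is again $y$. On each finite interval, all signals are bounded in
$n$ and converge along the ultrafilter to those of the given trajectory.
Hence (\ref{eqn:finite}) shows that $\kappa$ achieves
$\sum_kd_k\sigma_k(T)\le0$ for all inputs and all $T$.

\emph{Step 3: Decentralization.}
Fix $i$, and set $v^j=0$ and $f^j=0$ for $j\ne i$. The other subsystems
together with $\kappa$ then form a controller from $y^i$ to $u^i$. Their
contributions to $\sum_kd_k\sigma_k$ are nonnegative, so this controller
satisfies (\ref{eqn:local}).

Finally, take $T=1$ in (\ref{eqn:local}). An input in $v_k$ alone gives
$d_k\ge\epsilon$. An arbitrarily large perturbation of $z_k$ alone gives
$d_k\le1/\epsilon$.
\end{pf*}

\section{Linear Subsystems}
\label{sec:lin}
From now on, a \emph{linear} subsystem means one whose equations, with
superscripts and $f$ omitted, are
\begin{align*}
  \begin{bmatrix}x(t+1)\\z(t)\\y(t)\end{bmatrix}
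  =\begin{bmatrix}A&B&E\\C&D&G\\F&H&0\end{bmatrix}
  \begin{bmatrix}x(t)\\v(t)\\u(t)\end{bmatrix}
\end{align*}
with $(A,E)$ stabilizable and $(F,A)$ detectable. Let $W_v$ and $W_z$ be the
diagonal matrices that give each entry of its $v$ and $z$ the weight of the
corresponding group.

\begin{prp}
For a linear subsystem and positive weights $d$, the following statements are
equivalent:
\begin{description}
\item[(\theprp.1)] The local problem is solvable for some $\epsilon>0$.
\item[(\theprp.2)] Some internally stabilizing, finite-dimensional, linear
  time-invariant controller gives a transfer matrix $\mathbf{T}$ from $v$ to
  $z$ with $\|W_z^{1/2}\mathbf{T}W_v^{-1/2}\|_\infty<1$.
\end{description}
\label{prp:lin}
\end{prp}

\begin{rmk}
This is a form of the classical fact that nonlinear time-varying control does
not improve $H_\infty$ performance \cite{Khargonekar86,Shamma91}. A proof is
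included because no regularity of the controller is assumed. Together with
Theorem~\ref{thm:weights}, it shows that a network of linear subsystems admits
a positive margin if and only if some $d>0$ satisfies (\ref{prp:lin}.2) for
all subsystems.
\label{rmk:lin}
\end{rmk}

\begin{pf*}{Proof of Proposition~\ref{prp:lin}.}
Under (\ref{prp:lin}.2), there are $\theta<1$ and $\Gamma$ such that
\begin{align*}
  \|W_z^{1/2}z\|_T\le\theta\|W_v^{1/2}v\|_T+\Gamma\|f\|_T,\qquad
  \|(x,u)\|_T\le\Gamma\|(v,f)\|_T.
\end{align*}
This gives (\ref{eqn:local}) for small $\epsilon$.

Conversely, (\ref{eqn:local}) says that $\|\zeta\|_T\le\|\omega\|_T$, where
now $\omega=(W_v^{1/2}v,\epsilon^{-1/2}f)$ and
$\zeta=(W_z^{1/2}z,\epsilon^{1/2}(x,u,v))$. On the horizon $T$, write
\begin{align*}
  \zeta=P_{11}\omega+P_{12}u,\qquad y=P_{21}\omega+P_{22}u
\end{align*}
with block lower triangular Toeplitz matrices, $P_{22}$ strictly so. For
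$0\le j\le T$, let $\mathcal{V}_j$ be the space of all $\omega$ such that
$P_{21}\omega$ vanishes before time $j$. Let $\mathcal{Z}_j$ be the space of
all $P_{12}u$ with $u$ vanishing before time $j$. Zero input gives $u=0$, so by
causality $\omega\in\mathcal{V}_j$ gives $u(t)=0$ for $t<j$. Hence
\begin{align}
  \operatorname{dist}(P_{11}\omega,\mathcal{Z}_j)\le\|\omega\|_T
  \qquad\text{for }\omega\in\mathcal{V}_j.
\label{eqn:corner}
\end{align}
The matrices $P_{12}QP_{21}$ with $Q$ block lower triangular are exactly the
sums over $j<T$ of maps that vanish on $\mathcal{V}_{j+1}$ and have range in
$\mathcal{Z}_j$. In orthonormal bases adapted to the two chains of subspaces,
they form a full block triangular pattern. By Arveson's formula
\cite{Arveson75}, the distance in operator norm from a matrix to such a
pattern is the largest norm of a rectangular corner outside it. Here the
corners are those bounded in (\ref{eqn:corner}). So some block lower
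triangular $Q_T$ makes $P_{11}+P_{12}Q_TP_{21}$ a contraction. Since $Q_T$ is
the resulting map from $f_y$ to $u$, its norm is at most $1/\epsilon$.

Restriction to a time interval preserves products of lower triangular
matrices. Hence every diagonal window of $Q_T$ of length $n$ gives a
contraction on the horizon $n$, and so does the average of these windows.
Along a subsequence of $T\to\infty$, the averages converge for every $n$ to
the sections of one Toeplitz matrix $Q$. The time-invariant controller
$u=Q(y-P_{22}u)$ then satisfies (\ref{eqn:local}). The term
$\epsilon\|v\|_T^2$ makes its weighted norm from $v$ to $z$ less than one.

It remains to obtain finite order. Choose $M,L$ such that $A+EM$ and $A+LF$
are Schur, and write the controller in Youla form
\begin{align*}
  \hat x(t+1)=A\hat x+Eu-L(y-F\hat x),\qquad
  u=M\hat x+\mathbf{Q}(y-F\hat x).
\end{align*}
The input $v=0$, $f_y=g$, $f_x=-Lg$ gives $\hat x=x$ and
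$\mathbf{Q}g=u-Mx$, so $\mathbf{Q}\in H_\infty$. The map from $v$ to $z$ is
$\mathbf{T}_1+\mathbf{T}_2\mathbf{Q}\mathbf{T}_3$ with stable rational
$\mathbf{T}_j$. As functions of the delay variable $\mu$ on the unit disc,
$\mathbf{T}_j(r\mu)\to\mathbf{T}_j(\mu)$ uniformly when $r\uparrow1$. The
strict norm bound therefore survives if $\mathbf{Q}(\mu)$ is replaced by
$\mathbf{Q}(r\mu)$ with $r$ close to one, and then by a Taylor polynomial of
high degree.
\end{pf*}

\begin{ex*}{Splitting and averaging.}
\label{ex:gadgets}
A \emph{splitter} with gain $c$ is the static subsystem with scalar input $v$,
measurement $y=v$ and outputs
\begin{align*}
  cu_1,\;\ldots,\;cu_{r-1},\;c(v-u_1-\cdots-u_{r-1}).
\end{align*}
Its linear closed loops are the columns $c\ell$ whose entries satisfy
$\sum_j\ell_j=1$ at every frequency. If the outputs have weights $w_j$, the
minimum of $\sum_jw_j|\ell_j|^2$ is $(\sum_j1/w_j)^{-1}$, attained by
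nonnegative constants. An \emph{averager} is the transposed system. It
measures differences between its inputs and has one scalar output. Condition
(\ref{prp:lin}.2) becomes
\begin{align}
  \text{splitter: }\;\sum\frac1{d_{\rm out}}>\frac{c^2}{d_{\rm in}},
  \qquad\qquad
  \text{averager: }\;\sum d_{\rm in}>c^2d_{\rm out}.
\label{eqn:gadgets}
\end{align}
With $r=2$ and $c=1$, these are the two control mechanisms of
\cite{Rantzer12}: diverting part of a flow, and adjusting a position by a
distance measurement.
\end{ex*}

\section{Distributed Control Synthesis by Monotone Iteration}
\label{sec:iter}
We now turn to the search for weights. A subsystem benefits from large weights
on the channels that it reads and small weights on those that it writes.
Neighbors thus have opposing interests. To measure the conflict, define the
\emph{index} of the interconnection pattern as
\begin{align}
  \min_{\alpha\in[0,1]^K}\;\max_i\;
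  \bigg(\sum_{k\in I^i}\alpha_k+\sum_{k\in O^i}(1-\alpha_k)\bigg).
\label{eqn:index}
\end{align}
This is a linear program that does not involve the dynamics. Disturbances and
performance outputs are not counted, so every subsystem may have its own. Let
$m=\sum_i(|I^i|+|O^i|)$.

\begin{thm}
Consider subsystems (\ref{eqn:plant}) and $\epsilon\in(0,1]$. Suppose that an
$\alpha$ is given for which the maximum in (\ref{eqn:index}) is at most one.
There is an algorithm that calls a solver for local problems at most
$2N+2m/\epsilon^2$ times, uses $O(N+m/\epsilon^2)$ other operations, and ends
in one of the following ways:
\begin{description}
\item[(\theprp.1)] It returns a decentralized controller with margin
  $\epsilon/2$.
\item[(\theprp.2)] It concludes correctly that no controller has margin
  $\epsilon$.
\end{description}
Moreover, for linear subsystems the local problems can be replaced by
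(\ref{prp:lin}.2). In the first outcome, the algorithm then returns linear
time-invariant local controllers with some positive margin.
\label{thm:iter}
\end{thm}

\begin{rmk}
The solver must decide solvability and return a solution when there is one.
For a linear subsystem, this amounts to the matrix inequality
(\ref{eqn:lmi}) below, whose size depends only on that subsystem. For a
nonlinear subsystem, the local problem may be difficult in itself. The theorem
bounds the extra cost that is caused by the network.
\end{rmk}

\begin{pf*}{Proof of Theorem~\ref{thm:iter}.}
Let the \emph{grid} consist of the multiples of $\epsilon/2$ in
$[\epsilon,1/\epsilon]$. It has $n\le2/\epsilon^2$ elements. Say that
subsystem $i$ \emph{accepts} $d$ if $\mathcal{P}^i(d,\epsilon/2)$ is solvable.
If some controller has margin $\epsilon$, round the weights of
Theorem~\ref{thm:weights} down to the grid. The left hand side of
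(\ref{eqn:local}) grows by at most $(\epsilon/2)\|v^i\|_T^2$, so all
subsystems accept the rounded weights. It is therefore enough to find a grid
vector that all subsystems accept, or to show that there is none.

Replace $\alpha_k$ by $0$ if it is below $1/2$ and by $1$ if it is above
$1/2$. The expressions in (\ref{eqn:index}) stay at most one, since a term
above $1/2$ forces all other terms below $1/2$, and at most two terms can
equal $1/2$. Call channel $k$ \emph{shared} if $\alpha_k=1/2$. Say that $i$
\emph{owns} $k$ if $k\in I^i$ and $\alpha_k=1$, or if $k\in O^i$ and
$\alpha_k=0$. A subsystem owns at most one channel. If it owns one, it touches
no shared channel.

To \emph{advance} an unshared weight means to move it one grid step, upwards
if $\alpha_k=1$ and downwards if $\alpha_k=0$. If $i$ touches an unshared
channel without owning it, then either $\alpha_k=1$ and $i$ only writes it, or
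$\alpha_k=0$ and $i$ only reads it. By (\ref{eqn:local}),
\begin{align}
  \text{acceptance by $i$ is preserved when unshared weights not owned by $i$
  are moved back.}
\label{eqn:back}
\end{align}

\emph{First phase.} Start each unshared weight at its least advanced value.
Test the subsystems that touch no shared channel, and test such a subsystem
again whenever one of its weights has changed. If a subsystem does not accept,
advance the weight that it owns. If it owns none, or that weight is at the end
of the grid, stop with (\ref{thm:iter}.2).

Suppose that all subsystems accept a grid vector $d^*$. We claim that no
weight is ever advanced beyond $d^*$. Assume that this holds so far and that
$i$ does not accept. By (\ref{eqn:back}), $i$ must own a channel whose weight
is strictly less advanced than in $d^*$. Hence the algorithm does not stop,
and the claim remains true after the step.

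\emph{Second phase.} Fix the unshared weights at their final values. The
remaining subsystems own no channel. By the claim and (\ref{eqn:back}), they
accept these values together with the shared weights of $d^*$, if $d^*$
exists. So it only remains to search for shared weights.

Introduce Boolean variables $[d_k\ge g]$ for shared $k$ and grid values $g$,
with the implications between consecutive values. If a subsystem touches just
one shared channel, test all $n$ values. A rejected value $g$ is excluded by
the clause ``$d_k<g$ or $d_k>g$''. Otherwise the subsystem touches exactly two
shared channels, each of which it only reads or only writes. Acceptance is
then monotone in each of the two weights. A walk along the boundary of the
rejected set uses at most $2n$ tests and describes this set as a union of at
most $n$ quadrants. Each quadrant is excluded by a clause with two literals.
We obtain a 2-satisfiability problem of size $O(mn)$, which can be solved in
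linear time \cite{Aspvall79}. If it has no solution, stop with
(\ref{thm:iter}.2). Otherwise, solve the $N$ local problems at the resulting
weights to obtain (\ref{thm:iter}.1).

In the two phases, subsystem $i$ is tested at most $1+n(|I^i|+|O^i|)$ times.
This gives the stated counts. For linear subsystems, define acceptance by
(\ref{prp:lin}.2) instead. This has the same monotonicity, and it holds at the
rounded weights by Proposition~\ref{prp:lin}.
\end{pf*}

\begin{ex*}{Formation with lumped interaction forces.}
\label{ex:lumped}
Let each vehicle in a formation have its own dynamics, noisy sensors,
disturbances and cost. Suppose that the force $v_i$ exerted on vehicle $i$ by
the others satisfies
\begin{align*}
  \|v_i\|_T^2\le\sum_jM_{ij}\|q^j\|_T^2+\beta_i,
\end{align*}
where $q^j$ is an output of vehicle $j$ and $M$ is a nonnegative matrix with
no zero row. This is (\ref{eqn:channel}) with $z_i$ collecting the vectors
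$\sqrt{M_{ij}}\,q^j$ for which $M_{ij}>0$. Each vehicle reads one channel, so
$\alpha=(1,\ldots,1)$ works on every graph. Only the first phase is needed. A
vehicle that cannot solve its local problem raises its own weight and informs
its neighbors. No vehicle needs the model of another.

If the vehicles are uncontrolled and linear, with gains $g_i$ and no
disturbance or cost, then (\ref{prp:lin}.2) reads $d_i>g_i^2\sum_jM_{ji}d_j$.
This says that $d$ defines a linear Lyapunov function for the positive system
with matrix $M\diag(g_i^2)$.
\end{ex*}

\begin{ex*}{Disconnected set of weights.}
Let an averager read $v_0$ and channel 2 and write channel 1. Let a splitter
read channel 1 and write $z_0$ and channel 2. The index is at most one. With
both gains equal to 2, (\ref{eqn:gadgets}) gives $1+d_2>4d_1$ and
$1+1/d_2>4/d_1$. A suitable $d_1$ exists exactly when
$(1+d_2)(1+1/d_2)>16$. This holds for small and for large $d_2$, but not for
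$d_2=1$. Hence no homeomorphic change of the weights makes this problem
convex.
\end{ex*}

\section{Distributed Control Synthesis by Semi-Definite Programming}
\label{sec:sdp}
For linear subsystems there is a second solvable class. It allows any number
of ports on uncontrolled subsystems and needs no grid.

A \emph{fork} is a controlled subsystem with at least two output ports. A
\emph{join} is a controlled subsystem with at least two input ports. In these
definitions, the ports in $v_0$ and $z_0$ do count. Draw an arrow from $i$ to
$j$ when $O^i\cap I^j\ne\emptyset$, and say that $i$ \emph{precedes} $j$ if
there is a path of one or more arrows from $i$ to $j$. A channel is
\emph{upstream} if it is read by a join or by a subsystem that precedes a
join. All other channels are \emph{downstream}. The group $v_0$ is counted as
upstream and $z_0$ as downstream.

Given $\lambda_0,\ldots,\lambda_K>0$, form the diagonal matrices $\Lambda_v$
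and $\Lambda_z$ of a subsystem in the same way as $W_v$ and $W_z$ were formed
from $d$. For a controlled subsystem, consider the inequality
\begin{align}
  \begin{bmatrix}\diag(Z,\Lambda_v)&S^T\\S&\diag(Z,\Lambda_z)\end{bmatrix}\succ0
\label{eqn:lmi}
\end{align}
in local variables $X=X^T$, $Y=Y^T$ and $\Theta_1,\ldots,\Theta_4$, where
\begin{align*}
  Z=\begin{bmatrix}Y&\tau I\\\tau I&X\end{bmatrix},\qquad
  S=\begin{bmatrix}
    AY+E\Theta_3&\tau A+E\Theta_4F&\tau B+E\Theta_4H\\
    \Theta_1&XA+\Theta_2F&XB+\Theta_2H\\
    CY+G\Theta_3&\tau C+G\Theta_4F&\tau D+G\Theta_4H
  \end{bmatrix}.
\end{align*}
For $\tau=1$, this is the standard synthesis inequality
\cite{Scherer97,Masubuchi98}. It is solvable if and only if some stabilizing
finite-dimensional linear time-invariant controller achieves
\begin{align}
  \|\Lambda_z^{-1/2}\mathbf{T}\Lambda_v^{-1/2}\|_\infty<1,
\label{eqn:standard}
\end{align}
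and a solution yields such a controller with the order of the subsystem. We
set $\tau=\lambda_k$ if the subsystem writes an upstream channel $k$ or reads
a downstream channel $k$, and $\tau=1$ otherwise. The proof below shows that
this is unambiguous when no fork precedes a join.

For an uncontrolled subsystem that reads no downstream channel, split the rows
of $[C\;\,D]$ into an upstream part $R_1$ and a downstream part $R_2$. Split
$\Lambda_z$ accordingly into $\Lambda_1$ and $\Lambda_2$, and require a local
$P\succ0$ with
\begin{align}
  \begin{bmatrix}
    \diag(P,\Lambda_v)-[A\;\,B]^TP[A\;\,B]-R_1^T\Lambda_1R_1&R_2^T\\
    R_2&\Lambda_2
  \end{bmatrix}\succ0.
\label{eqn:fixed}
\end{align}
For an uncontrolled subsystem that reads a downstream channel, impose
(\ref{eqn:fixed}) on the transposed system, with the words upstream and
downstream interchanged.

\begin{thm}
Suppose that all subsystems are linear and that no fork precedes a join. For
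$\gamma>0$, the following statements are equivalent:
\begin{description}
\item[(\theprp.1)] With $z_0$ replaced by $z_0/\gamma$, some controller has a
  positive margin.
\item[(\theprp.2)] With $\lambda_0=\gamma$, there exist
  $\lambda_1,\ldots,\lambda_K>0$ and local variables such that
  (\ref{eqn:lmi}) holds for each controlled subsystem and (\ref{eqn:fixed})
  for each uncontrolled one.
\end{description}
Moreover, a solution of (\theprp.2) yields a decentralized linear
time-invariant controller for (\theprp.1), in which each local controller has
the order of its subsystem.
\label{thm:sdp}
\end{thm}

\begin{rmk}
The inequalities are jointly affine in $\gamma$, $\lambda$ and the local
variables. Hence the infimal gain over all causal controllers is the value of
one semi-definite program. For subsystems of bounded dimension, its size is
linear in $N$. Two subsystems share only $\gamma$ and the scalars of their
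common channels. Feedback loops are allowed, since the assumption holds on
every graph if there are no forks, or if there are no joins.
\end{rmk}

\begin{pf*}{Proof of Theorem~\ref{thm:sdp}.}
Apply Remark~\ref{rmk:lin} and multiply all weights by $\gamma$. Then
(\ref{thm:sdp}.1) says that (\ref{prp:lin}.2) holds for all the original
subsystems, with weight $\gamma$ on $v_0$, weight $1/\gamma$ on $z_0$, and some
positive weights $d_k$ on the channels. Put $\lambda_k=d_k$ for upstream
channels and $\lambda_k=1/d_k$ for downstream channels. Every upstream port
then has weight $\lambda_k$ and every downstream port has weight
$1/\lambda_k$, also for $k=0$. For a controlled subsystem there are three
cases.

Suppose that it writes an upstream channel $k$. Then it precedes a join. So it
is not a fork, and all its inputs are upstream. Thus
$W_z=\Lambda_z=\lambda_kI$ and $W_v=\Lambda_v$. Divide (\ref{eqn:lmi}) and the
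local variables by $\tau=\lambda_k$. The result is the standard inequality,
with $(\Lambda_v,\Lambda_z)$ replaced by $(W_v/\lambda_k,I)$. For this pair,
(\ref{eqn:standard}) is exactly (\ref{prp:lin}.2).

Suppose that it reads a downstream channel $k$. Then it is not a join and
precedes none. So it has one input port, and all its outputs are downstream.
Thus $\Lambda_v=\lambda_kI$, $W_v=I/\lambda_k$ and $W_z=\Lambda_z^{-1}$.
Division by $\tau=\lambda_k$ gives the standard inequality for the pair
$(I,W_z^{-1}/\lambda_k)$. Again, (\ref{eqn:standard}) is (\ref{prp:lin}.2).

In the remaining case, all inputs are upstream and all outputs are downstream.
Then $\tau=1$, $W_v=\Lambda_v$ and $W_z=\Lambda_z^{-1}$, with the same
conclusion.

An uncontrolled subsystem that reads no downstream channel has
$W_v=\Lambda_v$ and $W_z=\diag(\Lambda_1,\Lambda_2^{-1})$. The bounded real
lemma and a Schur complement turn (\ref{prp:lin}.2) into (\ref{eqn:fixed}).
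One that reads a downstream channel precedes no join, so all its outputs are
downstream. Transposition preserves the $H_\infty$ norm and replaces
$(W_v,W_z)$ by $(W_z^{-1},W_v^{-1})$, which reduces this case to the previous
one.
\end{pf*}

\begin{ex*}{Formation with independent links.}
Modify Example~\ref{ex:lumped} so that the vehicles are linear and every link
is a separate channel, with
$\|v_{ij}\|_T^2\le M_{ij}\|q^j\|_T^2+\beta_{ij}$. The index can now be large.
Suppose that the performance output is $(q^1,\ldots,q^N)$, where $q^j$ may
contain positions, velocities and control effort. Send $q^j$ through one new
channel to an uncontrolled static subsystem, which copies it to $z_0$ and,
with factors $\sqrt{M_{ij}}$, to the links. This does not change the
achievable gains, since it only requires the new weight to exceed the total
weight that $q^j$ carried before. There are now no forks. Hence
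Theorem~\ref{thm:sdp} gives the optimal worst-case gain on any graph, for
vehicles that may be unstable, non-minimum phase and all different.
\end{ex*}

\section{Limits of Scalable Synthesis}
\label{sec:hard}
The \emph{type} of subsystem $i$ is the pair $(|I^i|,|O^i|)$. Let
$\mathcal{T}$ be a set of types that is closed under decreasing either entry.
Call a class of networks \emph{hard} if, for some fixed $\epsilon>0$, it is
NP-hard to distinguish those that admit margin $\epsilon$ from those that
admit no positive margin.

\begin{thm}
Every network with types in $\mathcal{T}$ has index at most one if one of the
following holds:
\begin{description}
\item[(\theprp.1)] $r\le1$ for all $(r,w)\in\mathcal{T}$.
\item[(\theprp.2)] $w\le1$ for all $(r,w)\in\mathcal{T}$.
\item[(\theprp.3)] $r+w\le2$ for all $(r,w)\in\mathcal{T}$.
\end{description}
In every other case, the class of networks with types in $\mathcal{T}$ is
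hard. For each $\delta>0$, the class with index at most $1+\delta$ is also
hard. So is the class with empty $v_0$ and $z_0$ in which all subsystems have
type $(1,2)$ or $(2,1)$. Moreover, each hardness statement holds with static
linear subsystems from a fixed finite list.
\label{thm:hard}
\end{thm}

\begin{rmk}
Hardness is known for general bilinear matrix inequalities \cite{Toker95}, for
minimizing the spectral radius over a polytope of nonnegative matrices
\cite{Vlassis12} and for static output feedback \cite{Lofberg26}. Here there
is no restriction on the order, linearity or information pattern of the
controller. The difficulty comes from mixing the two mechanisms of
Example~\ref{ex:gadgets}. Either of them alone is covered by
Theorem~\ref{thm:sdp}.
\end{rmk}

\begin{pf*}{Proof of Theorem~\ref{thm:hard}.}
In the three listed cases, take all $\alpha_k$ equal to $1$, $0$ and $1/2$
respectively. Otherwise $\mathcal{T}$ contains $(2,0)$, $(0,2)$ and some type
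with $r+w=3$. We reduce from 3-satisfiability, with three distinct variables
in each clause.

Introduce one channel for each literal. For each pair $k,\bar k$ of opposite
literals, add an averager from $k,\bar k$ to an entry of $z_0$, and a splitter
from an entry of $v_0$ to $k,\bar k$. Let both have gain 3. By
(\ref{eqn:gadgets}), they require
\begin{align}
  d_k+d_{\bar k}>9,\qquad 1/d_k+1/d_{\bar k}>9.
\label{eqn:var}
\end{align}
For each clause $a\vee b\vee c$, add one subsystem with gain 1, using a row of
the following table whose type belongs to $\mathcal{T}$:
\begin{center}
\begin{tabular}{cll}
type&subsystem&condition\\\hline
$(3,0)$&averager from $a,b,c$ to $z_0$&$d_a+d_b+d_c>1$\\
$(2,1)$&averager from $a,b$ to $\bar c$&$d_a+d_b>d_{\bar c}$\\
$(1,2)$&splitter from $c$ to $\bar a,\bar b$&$1/d_{\bar a}+1/d_{\bar b}>1/d_c$\\
$(0,3)$&splitter from $v_0$ to $\bar a,\bar b,\bar c$&
  $1/d_{\bar a}+1/d_{\bar b}+1/d_{\bar c}>1$
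\end{tabular}
\end{center}

Suppose that the network admits a positive margin. By Remark~\ref{rmk:lin},
some weights satisfy all these conditions. By (\ref{eqn:var}), one weight in
each opposite pair exceeds $4$ and the other is below $1/4$. Declare the first
literal true. Each condition in the table fails if $a,b,c$ are all false, so
the formula is satisfied.

Conversely, given a satisfying assignment, put weight $9$ on true literals and
$1/9$ on false ones. All conditions then hold. Only finitely many combinations
of a subsystem and its weights can occur. Proposition~\ref{prp:lin} therefore
gives a margin $\epsilon>0$ that is independent of the formula.

For the class with empty $v_0$ and $z_0$, use the second row of the table and
turn the pair $v_0,z_0$ into one more channel. Since (\ref{eqn:gadgets}) is
homogeneous, its weight can be normalized to one and the argument is
unchanged. All subsystems now have type $(1,2)$ or $(2,1)$.

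For the index bound, return to the first construction. Wherever a subsystem
reads or writes a literal channel, insert a chain of $n\ge1/(2\delta)$
uncontrolled subsystems $z=v$, together with $n$ new channels. Each inserted
subsystem requires $d_{\rm out}<d_{\rm in}$, so the new conditions imply the
old ones. Conversely, the weights $9$ and $1/9$ extend along the chains by a
fixed ratio close to one. This gives a margin that depends only on $n$. Set
$\alpha=1/2$ on the literal channels. Let it vary linearly along each chain, to
$0$ at an end read by an original subsystem and to $1$ at an end written by
one. The expression in (\ref{eqn:index}) is then $0$ for the original
subsystems and $1+1/(2n)$ for the inserted ones.
\end{pf*}

\section{Comparison with Positively Dominated Systems}
\label{sec:pos}
The route to larger model classes proposed in \cite{Rantzer12} is to close
local loops so that they become \emph{positively dominated}. In discrete time,
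this means that the transfer matrix is stable and that each entry satisfies
$|\mathbf{T}_{jk}(e^{i\theta})|\le\mathbf{T}_{jk}(1)$ for all real $\theta$.
The interactions are then taken to be known. The next result shows that such
designs gain nothing from this knowledge.

\begin{prp}
Suppose that all subsystems are linear and that $v_k$ and $z_k$ are scalar for
$k\ge1$. Fix stabilizing finite-dimensional linear time-invariant local
controllers that make the transfer matrix $\mathbf{T}$ from $v$ to $z$
positively dominated. Let $\mathbf{T}_c$ be its block from $(v_1,\ldots,v_K)$
to $(z_1,\ldots,z_K)$. Then the following statements are equivalent:
\begin{description}
\item[(\theprp.1)] $\mathbf{T}_c(1)$ is Schur, and the interconnection
  $v_k=z_k$, $k\ge1$, has $H_\infty$ norm below one from $v_0$ to $z_0$.
\item[(\theprp.2)] There are positive weights for which these controllers
  satisfy (\ref{prp:lin}.2) in every subsystem.
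\end{description}
\label{prp:pos}
\end{prp}

\begin{pf}
With $W=\diag(I,d_1,\ldots,d_K)$, statement (\ref{prp:pos}.2) reads
$\|W^{1/2}\mathbf{T}W^{-1/2}\|_\infty<1$. It implies (\ref{prp:pos}.1) by the
small gain theorem. Conversely, regard the four blocks of $\mathbf{T}(1)$ as
the matrices of a positive system with state matrix $\mathbf{T}_c(1)$. Under
(\ref{prp:pos}.1), this system is stable and its static gain has norm below
one. The strict KYP lemma for positive systems
\cite[Theorem~15]{Rantzer12}, \cite{Najson13} then gives a diagonal storage
function, that is, weights with $\mathbf{T}(1)^TW\mathbf{T}(1)\prec W$. The
entries of $W^{1/2}\mathbf{T}(e^{i\theta})W^{-1/2}$ are bounded in modulus by
those at $\theta=0$, so the norm is below one at every frequency.
\end{pf}

Consequently, when Theorem~\ref{thm:sdp} applies to a network with scalar
channels, its optimal value is no larger than the nominal gain of any design
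of this kind. The local loops do not have to be made positively dominated
first.

\section{Conclusions}
With energy-bounded interactions, worst-case synthesis of dynamic controllers
reduces exactly to the choice of one weight per interaction. The
interconnection pattern has a decisive effect on the cost of this choice. At a
fixed margin, an index of at most one gives a global search with linearly many
local problems, also for nonlinear subsystems. If the subsystems are linear
and no fork precedes a join, weights and controllers can be optimized together
by semi-definite programming. If splitters and averagers are mixed freely, the
problem is NP-hard.

Two questions are left open:
\begin{itemize}
\item Can the dependence on $1/\epsilon$ in Theorem~\ref{thm:iter} be made
  polylogarithmic for linear subsystems, at a cost polynomial in the size of
  the network?
\item Which patterns remain tractable when the interactions are known to be
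  linear and time-invariant, so that the weights may depend on frequency?
\end{itemize}

\end{document}
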